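# Partial Clustering Helps: Distinct-Value Intervals from Block-Level Samples

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A block-level sample is usually treated as a cheap substitute for a uniform-random sample, and clustering as a defect to be corrected. We show that for counting distinct values, partial clustering is a source of accuracy, even for a procedure that may assume nothing about the layout. We consider confidence intervals that are valid on every table. We measure their width on tables in which each tuple independently joins a contiguous run of its value with probability $C$, and is otherwise placed at random. Fix $0<C<1$ and a sampling fraction $q<1/2$, and let a block hold between $\ln^3 n$ and $n^{o(1)}$ of the $n$ tuples. We prove that the optimal width, in the worst case over columns, is $n^{1-\gamma(q,C)+o(1)}$ for an explicit exponent $\gamma(q,C)$. This exponent is strictly larger than the optimal exponent for uniform-random sampling. It is attained by keeping two copies of each value in each block. Valid intervals computed from frequency counts after keeping one copy, as in COLLAPSE, cannot beat the uniform exponent.

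## 1. INTRODUCTION

Query optimizers need the number $D$ of distinct values in a column, and on large tables they estimate it from a sample of disk blocks. Chaudhuri, Das and Srivastava [4] showed that estimators designed for uniform-random samples can fail badly on such a sample. Their remedy, COLLAPSE, keeps one copy of each value in each block and passes the resulting frequency counts to an existing estimator. They argue that collapsing is necessary, since an adversary can alter multiplicities within blocks without altering $D$. Their experiments treat uniform-random sampling as the ideal.

Those experiments vary a *degree of clustering* $C$, the fraction of each value's tuples that are stored consecutively. At $C=1$, block-level sampling beats the ideal, since counting values reduces to counting runs. This suggests a question. *How much is a block-level sample of a partially clustered table worth, if the estimator is not allowed to assume that the table is clustered?*

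We require a confidence interval that is valid on every table, and ask how narrow it can be when the layout happens to be partially clustered. The benchmark is the best worst-case error for a uniform-random sample of fraction $q<1/2$. Up to logarithmic factors, it is $n^{1-\gamma_0}$ with $\gamma_0=q/(2(1-q))$ [13].

Suppose each tuple is clustered independently with a fixed probability $0<C<1$, the fraction $q<1/2$ is fixed, and the block size satisfies $\ln^3 n\le b\le n^{o(1)}$. We prove the following.

- A procedure called KEEPTWO has width at most $n^{1-\gamma(q,C)+o(1)}$, where $\gamma(q,C)>\gamma_0$ is given by Equation 1. It needs neither $C$ nor the positions of tuples (Theorem 1).
- No valid procedure has a larger exponent, even if it knows $C$ and sees the addresses and full contents of the sampled blocks (Theorem 3a).
- No valid procedure based on the frequency counts of COLLAPSE has an exponent larger than $\gamma_0$ (Theorem 3b).

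Thus the second copy of a value in a block improves the exponent, and nothing else in the sample improves it further. At $C=1/2$, a 1% block-level sample has the exponent of a 12% uniform-random sample. If positions are visible, a polynomially small fraction of the blocks suffices for width $\epsilon n$ (Theorem 2). These results are asymptotic, and we make no claim about performance at practical table sizes.

Section 2 reviews earlier work and Section 3 fixes the model. Section 4 develops KEEPTWO, Section 5 proves the lower bounds, and Section 6 concludes.

## 2. RELATED WORK

Charikar et al. [3] proved that small uniform-random samples cannot guarantee a small ratio error. For additive error $\epsilon n$ with small constant $\epsilon$, the necessary and sufficient sample size is $\Theta(n/\log n)$ [15, 16]. Wu and Yang [16] construct estimators by polynomial approximation on the integers. Polyanskiy and Wu [13] showed that for Bernoulli sampling with fixed $q<1/2$, the minimax root-mean-square error is $n^{1-\gamma_0}$ up to logarithmic factors.

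Distinct-value estimators were adapted to block-level samples in [1, 4], and the partially clustered layout comes from [4, 5]. Eriksson [10] studies the prediction of unseen species from sets of bounded size. He obtains the same worst-case exponent as for single observations, and he also discards duplicates within a set. Our results are consistent with the adversarial arguments of [4, 10]: an adversary who controls the duplicates can widen our interval, but cannot make it invalid. Narayanan et al. [12] give layout-adaptive algorithms for means, histograms and quantiles. We know of no earlier exponent for distinct values under partial clustering.

Several of our tools are borrowed. Requiring coverage on a large class while measuring width on a smaller one is the framework of Cai and Low [2]. Bounding a species count from one side by a linear statistic goes back to Efron and Thisted [9]. Möbius maps were used to invert binomial sampling by Moitra and Saks [11], and exponents that are ratios of logarithms are familiar from analytic continuation [6]. Lemma 1 uses weighted Fekete points, and Lemma 2 uses the Bernstein–Walsh argument [14].

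## 3. PRELIMINARIES

### 3.1 Problem Formulation

A table is a sequence of $n$ values, cut into blocks of $b\ge2$ tuples. Its *column* is the multiset of these values. The sample $S$ contains each block independently with probability $q<1/2$. Fix $0<\delta<1/3$. A procedure knows $n$, $b$ and $q$, and returns an interval. It is *valid* if on every table the interval contains $D$ with probability at least $1-\delta$.

The *$C$-clustered layout* of a column is generated as follows. Each tuple is declared clustered by an independent coin of bias $C$. The clustered tuples of a value form its *run*, and the other tuples are *strays*. Nonempty runs and single strays are *units*, and the units are arranged in uniformly random order. This is the model of [4], with coins deciding which occurrences are consecutive. We call the positions of the strays *slots*, and write $u$ for their number. Given the coins and the positions of the runs, the strays fill the slots by a uniformly random bijection.

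For a value $v$, let $n_v$ be its multiplicity, $N_v$ the number of blocks containing it, and $A_v$ the number of blocks containing it at least twice. Let $J_v$ and $a_v$ be the counterparts of $N_v$ and $A_v$ in the sample. The frequency counts of COLLAPSE are $f_i=|\{v:J_v=i\}|$ for $i\ge1$.

### 3.2 The Exponent

For $0<\theta<1$, put $\alpha=\operatorname{artanh}\theta$ and $\beta=\operatorname{artanh}(\theta(1-2q))$. Define

$$\rho=\tanh\frac{\alpha+\beta}{2},\qquad r=\tanh\frac{\alpha-\beta}{2},\qquad \gamma(q,1-\theta)=\frac{\ln\rho}{2\ln r}.\tag{1}$$

Then $r<\rho<\theta$, so $0<\gamma<1/2$. Also $r\ge\theta q$, because $2\theta q=\tanh\alpha-\tanh\beta=2r(1-\rho^2)/(1-\rho^2r^2)$.

Let $B$ be the complex disc $|z-(1-q)|\le q$, and let

$$\phi(z)=\frac{\theta z-\rho}{1-\rho\theta z}.$$

This map sends the disc $|z|\le1/\theta$ onto the unit disc. Since $\phi(1)=r$ and $\phi(1-2q)=-r$, it sends $B$ onto the disc of radius $r$ about $0$. It vanishes at $z_0=\rho/\theta\in(1-2q,1)$, and $\phi(0)=-\rho$.

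Hence $2\gamma$ is the value at $0$ of the harmonic function $\ln|\phi|/\ln r$, which equals $1$ on $\partial B$ and $0$ on $|z|=1/\theta$. We note three consequences.

1. By the maximum principle, $\gamma(q,C)$ is strictly increasing in $C$. It tends to $1/2$ as $C\to1$.
2. As $C\to0$, the estimate $\ln\tanh x\sim-2e^{-2x}$ gives $2\gamma\sim e^{-2\beta}\to q/(1-q)$. So $\gamma(q,C)>\gamma_0$ for every $C>0$.
3. As $q\to0$, we have $\gamma(q,C)\sim\ln\frac1{1-C}\big/\big(2\ln\frac1q\big)$. This vanishes logarithmically in $q$, whereas $\gamma_0$ vanishes linearly.

| $C$ | $\to0$ | 0.1 | 0.25 | 0.5 | 0.75 | 0.9 |
|---|---|---|---|---|---|---|
| $\gamma(0.01,C)$ | 0.005 | 0.018 | 0.036 | 0.070 | 0.118 | 0.168 |
| Uniform fraction with the same exponent | 1% | 3.5% | 6.8% | 12.3% | 19.1% | 25.1% |

*Table 1: The exponent of a 1% block-level sample*

## 4. INTERVAL CONSTRUCTION

### 4.1 What COLLAPSE Discards

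A run of length between $3$ and $b$ makes its value repeat in one or two blocks. A value is exponentially unlikely, in its multiplicity, to have a shorter run. We want to exploit this without assuming it. To this end we use the Bonferroni weight

$$w_v=1-A_v+\binom{A_v}{2}=\frac{(A_v-1)(A_v-2)}{2}.$$

It satisfies $0\le w_v\le N_v^2$ on every table, and it vanishes when $A_v\in\{1,2\}$.

We shall build estimators with mean $D-\sum_v w_v\,g(N_v)$. If $g$ has one sign on the positive integers, the direction of the bias is known on every table. On a clustered table the bias is also small, even if $g$ is allowed to grow exponentially. This freedom lowers the variance.

### 4.2 Formal Analysis

In this subsection, implied constants are uniform for $\theta$ in a compact subset of $(0,1)$ and $q$ bounded away from $1/2$.

**LEMMA 1.** *For $0<\tau<1$ and $k\ge1$, there is a polynomial $P$ of degree $2k$ with $P(0)=1$ and $0\le P(m)\le6k^2\tau^{2k-m}$ for all integers $m\ge1$.*

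PROOF. For a set $W$ of $k+1$ nonnegative integers, let

$$V(W)=\prod_{x\in W}\tau^x\prod_{x<y\text{ in }W}(y-x).$$

Since $V\to0$ as $\max W\to\infty$, some set $W^*$ maximizes $V$. Shifting a set down by one multiplies $V$ by $\tau^{-k-1}$. Hence $W^*=\{0\}\cup U$ for a set $U$ of $k$ positive integers, and every set avoiding $0$ has $V\le\tau^{k+1}V(W^*)$. Put $p(y)=\prod_{x\in U}(1-y/x)$. For a positive integer $y\notin U$,

$$|p(y)|\,\tau^y=V(U\cup\{y\})/V(W^*)\le\tau^{k+1}.$$

Now define

$$P(m)=\prod_{x\in U}\frac{(2x-m)(2x-1-m)}{2x(2x-1)}.$$

Each numerator is a product of consecutive integers, so $P(m)\ge0$. Let $y=\lceil m/2\rceil$. If $y\in U$, then $P(m)=0$. Otherwise each numerator is at most $2|x-y|(2|x-y|+1)$, and so

$$P(m)\le p(y)^2\prod_{x\in U}\Big(1+\frac1{2|x-y|}\Big)\prod_{x\in U}\frac{2x}{2x-1}.$$

Each distance $|x-y|$ occurs at most twice, so the first product is at most $\exp(\sum_{i\le k}1/i)\le ek$. The second is at most $\prod_{i\le k}(1+1/i)\le2k$. Finally, $p(y)^2\le\tau^{2k+2-2y}\le\tau^{2k-m}$. □

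Given $\theta$ and $k$, apply Lemma 1 with $\tau=z_0\theta^{1-1/k}$, and set

$$g^+(m)=z_0^mP(m),\qquad g^-(m)=(1-m)\,g^+(m).$$

Then $g^\pm(0)=1$. For integers $m\ge1$ we have $g^-(m)\le0\le g^+(m)$ and

$$|g^\pm(m)|\le6k^2\theta^{-2}\rho^{2k}\,m\,\theta^{-m+m/k}.\tag{2}$$

The right side increases with $m$. We next show that $g^\pm$ have unbiased estimators with controlled coefficients. Put $\kappa=(1-\theta)/(4k)$.

**LEMMA 2.** *For $g\in\{g^+,g^-\}$ and $0\le s\le4$, there are real numbers $\psi_s(j)$, $j\ge0$, with $\psi_0(0)=1$ and*

$$E[\psi_s(\mathrm{Bin}(m-s,q))]=g(m)\quad(m\ge s),\qquad|\psi_s(j)|\le Ke^{-\kappa(j+s)},$$

*where $K=O(k^4\rho^{2k}r^{-2k-2})$.*

PROOF. Let $G(z)=\sum_{m\ge0}g(m)z^{-m}$. Expanding the polynomial $g(m)z_0^{-m}$ in the basis $\binom{m+i}{i}$ shows that $G$ is a linear combination of $(z/(z-z_0))^{i+1}$ for $0\le i\le2k+1$. So for $m\ge0$, the only pole of $G(z)z^{m-1}$ is $z_0$. Integrating over a large circle shows that its residue is $g(m)$.

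Let $\nu=1-1/(2k)$, and let $\Gamma$ be the circle $|\phi(z)|=\nu r$. It lies in $B$, and it surrounds $z_0$ but not $0$. With $t(z)=(z-1+q)/q$, define

$$\psi_s(j)=\frac1{2\pi i}\oint_\Gamma(G(z)-1)\,z^{s-1}\,t(z)^j\,dz.$$

The term $-1$ contributes nothing to the integral. Since $E[t(z)^{\mathrm{Bin}(m-s,q)}]=z^{m-s}$, the expectation formula follows, and so does $\psi_0(0)=1$.

On $|z|=1/\theta$, Equation 2 gives $|G-1|\le\sum_{m\ge1}|g(m)|\theta^m=O(k^4\rho^{2k})$. The function $(G-1)\phi^{2k+2}$ is analytic on $|z|\le1/\theta$, and $|\phi|=1$ on the boundary. By the maximum principle and $\nu^{-2k-2}\le16$, we get $|G-1|=O(k^4\rho^{2k}r^{-2k-2})$ on $\Gamma$.

Write $\zeta=\phi(z)/r$. Then $t=(\zeta+r\rho)/(1+r\rho\zeta)$, because both sides are Möbius maps sending $z=1,\,1-2q,\,\infty$ to $1,\,-1,\,\infty$. On $\Gamma$, therefore,

$$|t|\le\frac{\nu+r\rho}{1+\nu r\rho}\le1-\frac{(1-\nu)(1-r\rho)}2\le e^{-\kappa}.$$

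Since $|z^{s-1}|\le1/(1-2q)$ on $\Gamma$ and $e^{\kappa s}\le e$, the bound on $\psi_s$ follows. □

From now on, $K$ is the least constant that serves for both signs and all $s$. Since $E[e^{-\kappa\mathrm{Bin}(m,q)}]\le e^{-q\kappa m/2}$, Lemma 2 also gives

$$|g^\pm(m)|\le Ke^{-q\kappa m/2}.\tag{3}$$

### 4.3 Proposed Solution: KEEPTWO

Using the coefficients that belong to $g^\pm$, define

$$Z_v=\sum_{s=0}^{2}(-1)^sq^{-s}\binom{a_v}{s}\psi_s(J_v-s),\qquad\hat D^\pm=\sum_v(1-Z_v).$$

Terms with $s>a_v$ are zero. An unseen value has $Z_v=1$, so $\hat D^\pm$ can be computed from the sample.

**LEMMA 3.** *On every table, $E[\hat D^\pm]=D-\sum_vw_vg^\pm(N_v)$ and $\mathrm{Var}(\hat D^\pm)\le\sigma^2D$, where*

$$\sigma^2=4bq^{-4}K^2\max_{m\ge1}m^5e^{-q\kappa m/2}.$$

PROOF. Fix $s$ of the $A_v$ blocks in which $v$ repeats. They are all sampled with probability $q^s$, and given this, $J_v-s$ has law $\mathrm{Bin}(N_v-s,q)$. Thus $E[Z_v]=\sum_s(-1)^s\binom{A_v}{s}g^\pm(N_v)=w_vg^\pm(N_v)$.

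The variable $Z_v$ depends only on the blocks containing $v$, and these hold at most $bN_v$ values. Bounding each nonzero covariance by the mean of the two variances gives $\mathrm{Var}(\hat D^\pm)\le\sum_vbN_vE[Z_v^2]$. Now use $|Z_v|\le2q^{-2}N_v^2Ke^{-\kappa J_v}$. □

> **Algorithm KEEPTWO**
>
> 1. *Sampling Step*: Draw a block-level sample with fraction $q$.
> 2. *Capping Step*: Keep at most two copies of each value in each block, and record $J_v$ and $a_v$.
> 3. *Estimation Step*: Let $\ell=\lceil\ln n\rceil$. For each $\theta\in\{1/\ell,\dots,(\ell-1)/\ell\}$ and $1\le k\le\ell^2$, compute $\hat D^+$, $\hat D^-$ and $\lambda=\sigma\sqrt{4\ell^3/\delta}$.
> 4. *Interval Step*: Accept $x\in\{1,\dots,n\}$ if $\hat D^+-\lambda\sqrt x\le x\le\hat D^-+\lambda\sqrt x$ for every pair $(\theta,k)$. Return the smallest interval containing the accepted numbers, or $[1,n]$ if there are none.

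*Figure 1: Distinct-value intervals from block-level samples*

### 4.4 Studying Width for KEEPTWO

**THEOREM 1.** *KEEPTWO is valid. Fix $q<1/2$ and $0<C<1$, let $n$ be large, and let $b\ge\ln^3n$. On the $C$-clustered layout of any column, with probability at least $1-\delta$, the interval contains $D$ and has width at most*

$$b^2(\ln n)^{O(1)}\,D^{1-\gamma(q,C)}.$$

PROOF. By Chebyshev's inequality, with probability at least $1-\delta/2$ every estimate is within its $\lambda\sqrt D$ of its mean. By Lemma 3, $E[\hat D^+]\le D\le E[\hat D^-]$ on every table. So $D$ is accepted on this event, which proves validity.

Fix a pair $(\theta,k)$ and put $\mathcal B=\sum_vw_v(|g^+(N_v)|+|g^-(N_v)|)$. On the same event, every accepted $x$ satisfies $|x-D|\le\mathcal B+\lambda\sqrt D+\lambda\sqrt x$. Since $\lambda\sqrt x\le\lambda\sqrt D+(\lambda^2+|x-D|)/2$,

$$|x-D|\le2\mathcal B+4\lambda\sqrt D+\lambda^2.\tag{4}$$

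Choose the grid point $\theta\in[1-C,\,1-C+1/\ell)$ and $k=\lfloor\ln D/(4\ln(1/r))\rfloor+1=O(\ln n)$. Write $\gamma=\gamma(q,C)$. The exponent is smooth in $C$, so $\gamma(q,1-\theta)=\gamma-O(1/\ell)$. Therefore

$$\rho^{2k}=O(D^{-\gamma}),\qquad K\le(\ln n)^{O(1)}D^{1/2-\gamma},\qquad\lambda\le\sqrt b\,(\ln n)^{O(1)}D^{1/2-\gamma}.$$

It remains to bound the mean of $\mathcal B$ over the layout. A run of length at most $b$ meets at most two blocks. So a value with $w_v\ne0$ falls under one of the following cases.

*(i) $A_v=0$.* The run then has length at most two, which has probability at most $2n_v^2\theta^{n_v-2}$. By Equation 2 and $N_v\le n_v$, the expected contribution of $v$ is

$$O(k^2\rho^{2k}n_v^3\theta^{n_v/k})=O(k^5\rho^{2k}).$$

*(ii) Two strays of $v$ share a block.* Given that two specified tuples are strays, $u-1$ has law $1+\mathrm{Bin}(n-2,1-C)$. They share a block with probability at most $E[b/(u-1)]\le b/((1-C)(n-1))$. So this case has probability at most $bn_v^2/n$. Using $n_v\le bN_v$, $w_v\le N_v^2$ and $\sum_vn_v=n$, the expected total contribution for each sign is at most $b^2\max_mm^3|g^\pm(m)|$. By Equation 3, this is $O(b^2k^3K)$.

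*(iii) $n_v>b$, and the strays of $v$ lie in different blocks.* Then $N_v$ is at least the number of strays, which has law $\mathrm{Bin}(n_v,1-C)$. Equation 3 gives $w_v|g^\pm(N_v)|=O(k^2K)e^{-q\kappa N_v/4}$. The expected contribution of $v$ is thus $O(k^2K)e^{-\Omega(b/k)}$. This is $O(K/n)$, because $b\ge\ln^3n$.

Hence $E[\mathcal B]=O(k^5\rho^{2k}D+b^2k^3K)$. By Markov's inequality, $\mathcal B\le2E[\mathcal B]/\delta$ with probability at least $1-\delta/2$. Substituting in Equation 4 completes the proof. □

The proof uses the order of the units only through the random assignment of strays to slots. It therefore also covers sorted runs followed by the strays in random order, as when inserts continue after a clustered index is dropped.

### 4.5 Small Blocks and Small Fractions

If positions are visible, we can dispense with case (iii), and with it the lower limit on $b$.

**THEOREM 2.** *Suppose the sample reveals the position of each sampled tuple. There is a valid procedure with the following guarantees. Each holds for fixed $0<C<1$ and large $n$, with probability at least $1-\delta$, on the $C$-clustered layout of any column.*

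*(a) For fixed $q<1/2$ and any $b\ge2$, the width is at most $(b\ln n)^{O(1)}D^{1-\gamma(q,C)}$.*

*(b) For each $\epsilon>0$ there is $c>0$ such that, if $q=n^{-c}$ and $2\le b\le n^{o(1)}$, the width is at most $\epsilon n$.*

PROOF. A *streak* is a maximal stretch of two or more consecutive equal values. Redefine $A_v$ as the number of streaks of $v$, and $w_v$ accordingly. A streak starting at position $i$ is recognized from positions $i-1,i,i+1$, which lie in at most two blocks. For a set $I$ of at most two streaks of $v$, let $R_I$ be the set of these blocks, and let $s_I\le4$ count those that contain $v$. Put

$$Z_v=\sum_{|I|\le2}(-1)^{|I|}q^{-|R_I|}\,\mathbf 1[R_I\subseteq S]\;\psi_{s_I}(J_v-s_I).$$

Conditioning on $R_I\subseteq S$ gives $E[Z_v]=w_vg^\pm(N_v)$ as before. Now $Z_v$ depends on at most $2N_v$ blocks, and each block affects at most $b+1$ values. Also $|Z_v|\le(bN_v)^2q^{-4}Ke^{-\kappa J_v}$. So Lemma 3 holds with $\sigma^2=3q^{-8}K^2\max_m(bm)^5e^{-q\kappa m/2}$. Run Steps 3 and 4 with these quantities. Validity and Equation 4 follow unchanged.

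Choose $\theta$ as before. The bound in case (i) still holds, with a constant independent of $q$. Any other value with $w_v\neq0$ has a streak consisting of strays. Two strays of $v$ are adjacent with probability at most $n_v^2/n$, by the calculation in case (ii). Since $w_v\le n_v^2\le(bN_v)^2$, Equation 3 yields

$$E[\mathcal B]=O\big(k^5\rho^{2k}D+(bk/q)^3K\big).$$

Part (a) follows with the earlier choice of $k$. For part (b), take $k$ constant. Since $\rho\le\theta$ and $r\ge\theta q$, we have $K=O(q^{-2k-2})$. Equation 4 then bounds the width by $O(k^5\theta^{2k})\,n+n^{1/2+O(kc)+o(1)}$. Choose $k$ large, and then $c$ small. □

For small $\epsilon$, the values in a uniform-random sample give this accuracy on all columns only when the fraction is $\Omega(1/\log n)$ [16].

## 5. LOWER BOUNDS

**THEOREM 3.** *Fix $q<1/2$, $0<C<1$ and $0<\eta<1$, and let $\ln^3n\le b\le n^{o(1)}$. For every valid procedure there is a column on whose $C$-clustered layout, with probability at least $1-2\delta-o(1)$, the width is at least*

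*(a) $n^{1-\gamma(q,C)-\eta}$, even if the procedure sees the positions and values of all sampled tuples;*

*(b) $n^{1-\gamma_0-\eta}$, if the procedure sees only the counts $f_i$.*

Since $1-2\delta>\delta$, the exponent in Theorem 1 cannot be improved. The plan is to alter a clustered table so that $D$ changes substantially, while the change in the sample is hidden by the sampling noise of other values.

For (a), let $\theta=1-C$. For (b), fix $\theta$ so close to $1$ that $\gamma(q,1-\theta)\le\gamma_0+\eta/2$. In both cases put

$$\gamma=\gamma(q,1-\theta),\quad\xi=\eta/5,\quad H=\lfloor n^{1-\xi}\rfloor,\quad h=n^{1-2\xi},\quad L=\Big\lceil\frac{\ln n}{\ln(1/\theta)}\Big\rceil.$$

**LEMMA 4.** *There are integers $e_1,\dots,e_L$ with $|e_m|\le h\theta^m$ such that*

$$\Big|\sum_me_m\Big|=\Omega(h^{1-\gamma}),\qquad\Big|\sum_me_m\Pr[\mathrm{Bin}(m,q)\ge j]\Big|=O(L\sqrt h)\quad(j\ge1).$$

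PROOF. Let $k=\lceil\ln h/(2\ln(1/r))\rceil$, so that $r^k\le h^{-1/2}$ and $\rho^k\ge\rho h^{-\gamma}$. Write $\phi(z)^k=\sum_mc_mz^m$. Cauchy's estimate on $|z|=1/\theta$ gives $|c_m|\le\theta^m$. For $m\ge1$, let $e_m$ be $hc_m$ rounded toward zero. Then $e_m=0$ for $m>L$, and the absolute rounding errors sum to $O(L)$.

The first claim follows from $\sum_{m\ge1}c_m=r^k-(-\rho)^k$ and $\gamma<1/2$. For $i\ge1$, the sum $\sum_{m\ge1}c_m\Pr[\mathrm{Bin}(m,q)=i]$ is the coefficient of $t^i$ in $\phi(1-q+qt)^k$. Its modulus is at most $r^k$, since $|\phi|\le r$ on $B$. Multiplying by $h$, adding the rounding errors and summing over $j\le i\le L$ gives the second claim. □

PROOF OF THEOREM 3. We write "whp" for probability $1-o(1)$. We use the fact that for fixed $0<p<1$, the variable $\mathrm{Bin}(t,p)$ takes each possible value within $2$ of its mean with probability $\Omega(1/t)$.

*Step 1: The two tables.* Let $M=\lceil\lceil L/q\rceil/(1-C)\rceil=O(\ln n)$. For each $m\le M$, the column has $H$ *donor* values and $H$ *mask* values of multiplicity $m$. These account for $n^{1-\xi+o(1)}$ tuples. All other tuples hold the *filler* value $0$. Let $T$ be the $C$-clustered layout. Whp $u=\Omega(n)$.

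In case (a), a donor has *size* $m$ if it has $m$ strays and an empty run. In case (b), it has size $m$ if it has $m-1$ strays and a nonempty run lying inside one block. We claim that whp there are at least $|e_m|$ donors of size $m$ for every $m\le L$.

In case (a), their number is $\mathrm{Bin}(H,\theta^m)$. If $e_m\ne0$, its mean is $\Omega(n^\xi|e_m|)$, so Chebyshev's inequality and a union bound suffice.

In case (b), whp for every $m$ there are $\Omega(H/M)$ donors with multiplicity $\lceil m/(1-C)\rceil$ and exactly $m-1$ strays. Insert the run of such a donor last, into a random gap between the other units. There are at least $u$ gaps, and they give different starting positions. At most $Mn/b$ starting positions make the run cross a block boundary, so it does so with probability $O(M/b)$. By Markov's inequality, with probability $1-O(LM/b)=1-o(1)$, at least half of each class has size $m$. Since $h=o(H/M)$, the claim follows.

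Form $T'$ as follows. For each $e_m<0$, *drop* the first $|e_m|$ donors of size $m$, overwriting their runs with filler. For each $e_m>0$, create $e_m$ new values of size $m$, each consisting of $m$ strays. Place the strays of all retained and new non-filler values in random distinct slots, and put filler in the remaining slots. If the claim fails, let $T'=T$. Whp $T'$ has $D'=D+\sum_me_m$ distinct values. In both tables, give the non-filler values uniformly random distinct names from $\{1,\dots,n\}$.

*Step 2: A summary of the sample.* The *frame* consists of the coins, the positions and owners of the runs in $T$, and the set $S$. It does not include names. A retained non-filler value is *exposed* if its run meets a sampled block. For a non-filler value $v$, let $J_v^*$ be the number of sampled blocks meeting its run plus the number of its sampled strays. For $j\ge1$, let $F_j$ count the non-filler values with $J^*_v\ge j$.

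The summary $\Sigma$ consists of the frame, the numbers $J_v^*$ of the exposed values, and all the $F_j$. Define $\Sigma'$ likewise for $T'$. Steps 3 and 4 show that $\Sigma$ and $\Sigma'$ are at total variation distance $o(1)$.

*Step 3: Strays are sampled almost independently.* Either table has $\mu\le n^{1-\xi+o(1)}$ non-filler strays. Let $\pi$ be the fraction of slots that lie in sampled blocks, so that $E[(\pi-q)^2]\le b/u$ over the choice of $S$. Given the frame, the indicators that these strays are sampled are $\mu$ draws without replacement from a two-color urn of $u$ balls. Such draws are within total variation distance $4\mu/u$ of draws with replacement [7, Theorem 4].

The Kullback–Leibler divergence of $\mathrm{Bernoulli}(\pi)$ from $\mathrm{Bernoulli}(q)$ is $O((\pi-q)^2)$. By Pinsker's inequality, replacing $\pi$ by $q$ costs a further expected distance $O(\sqrt{\mu b/u})=o(1)$. So in comparing $\Sigma$ with $\Sigma'$, we may take the indicators to be independent $\mathrm{Bernoulli}(q)$ variables, independent of the frame. We use the same indicators for retained values in both tables.

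*Step 4: The masks hide the change.* The difference $\Delta_j=F_j'-F_j$ comes from the $O(h)$ new and dropped values, and it vanishes for $j>L$. Condition on the frame apart from $S$. A new or dropped value of size $m$ has $J^*_v\sim\mathrm{Bin}(m,q)$, and is independent of all but at most $b$ of the others. By Lemma 4,

$$E|\Delta_j|=O(L\sqrt h+\sqrt{bh}).$$

For $j\le L$, call a mask *$j$-active* if it has $s_j=\lceil j/q\rceil$ strays, is not exposed, and has $J_v^*\in\{j-1,j\}$. The $s_j$ are distinct, so these classes are disjoint. Whp $\Omega(H/M)$ masks have $s_j$ strays. The run of each meets at most two blocks, so each is $j$-active with probability $\Omega(1/M)$, independently of all but $2b$ others. By Chebyshev's inequality, whp the number $H_j$ of $j$-active masks is $\Omega(H/M^2)$ for every $j\le L$.

Now condition on the whole frame, on which masks are active, and on the indicators of all other values. This fixes every $\Delta_j$, and all of $\Sigma$ except $F_1,\dots,F_L$. A $j$-active mask takes $j$ rather than $j-1$ with odds

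$$\frac{(s_j-j+1)\,q}{j\,(1-q)}\in[1,3],$$

and its choice affects only $F_j$. So $F_1,\dots,F_L$ are independent translates of binomials with $H_j$ trials and success probability in $[1/2,3/4]$.

By unimodality, shifting such a binomial by one moves it in total variation by its largest point mass, which is $O(H_j^{-1/2})$. The conditional distance between $\Sigma$ and $\Sigma'$ is therefore $O(\sum_j|\Delta_j|/\sqrt{H_j})$. On the event that all $H_j=\Omega(H/M^2)$, its expectation is at most $n^{-\xi/2+o(1)}=o(1)$.

*Step 5: The summary determines what the procedure sees.* In case (a), dropped values have no runs, so the two tables have the same runs. The summary gives the visible parts of the runs and the number of sampled strays of each exposed value. For each $j\ge1$, it also gives the number of other non-filler values with exactly $j$ sampled strays. The sample is obtained by placing these strays at random in the sampled slots, putting filler in the rest, and assigning random names. This rule is the same for both tables.

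In case (b), two events hold whp in both tables. First, no non-filler stray shares a block with another unit of its value, since the expected number that do is $O(\mu Mb/u)=o(1)$. Second, every block contains filler. To see this, note that before any run is overwritten, the non-filler units occupy a random subset of the unit order, of density at most $n^{-\xi+o(1)}$. A block without filler requires $b/M$ consecutive such units, which has probability at most $n\,(n^{-\xi+o(1)})^{b/M}=o(1)$. On these events $J_v=J_v^*$ for non-filler values and $J_0=|S|$. So the counts $f_i$ are the same function of the summary in both tables.

In either case, the procedure's inputs under $T$ and $T'$ are at distance $o(1)$. Both tables were built independently of $S$, so validity applies to both. On $T$, the interval therefore contains both $D$ and $D'$ with probability at least $1-2\delta-o(1)$. By Lemma 4, $|D-D'|=\Omega(n^{1-\gamma-2\xi})$, which exceeds the stated width for large $n$. Averaging over the names yields a fixed column. □

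## 6. CONCLUSIONS

For fixed $q<1/2$ and $0<C<1$, and for $\ln^3n\le b\le n^{o(1)}$, we have determined the exponent with which a block-level sample can certify the number of distinct values in a $C$-clustered table. It is strictly better than the exponent of uniform-random sampling, and the guarantee of coverage needs no assumption on the layout. The frequency counts of COLLAPSE forfeit the whole improvement. Recording whether a value repeats within a block recovers all of it.

Two questions remain. For constant $b$, Theorem 2 attains the exponent $\gamma(q,C)$, but we have no matching lower bound. Also, the factors of $b$ and $\ln n$ in our bounds are large, and we have run no experiments. It is open whether numerically optimized coefficients make the improvement visible on real tables.
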